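\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\JS}{D_{\mathrm{JS}}}
\newcommand{\piE}{\pi_{\mathrm{E}}}
\newcommand{\piI}{\pi_{\mathrm{I}}}
\newcommand{\rE}{\rho_{\mathrm{E}}}
\newcommand{\rI}{\rho_{\mathrm{I}}}
\newcommand{\hE}{\hat\rho_{\mathrm{E}}}
\newcommand{\hI}{\hat\rho_{\mathrm{I}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\Appr}{\mathrm{Appr}(\Pi)}
\newcommand{\Estm}{\mathrm{Estm}(\D,m,\delta)}

\title{Error Bounds of Adversarial Imitation without Uniform Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial imitation trains a policy until a class of discriminators cannot tell its samples from those of an expert. Xu, Li and Yu bounded the resulting value gap by a quantity linear in the effective horizon, using uniform convergence over the discriminator class. We show that their theorem needs no uniform convergence. It follows from one linear inequality and Hoeffding's bound for a single function, the true reward. This argument also removes both Rademacher terms from the bound and lowers the constant $12$ to $2\sqrt2$. We state two conventions on which the original proof relies, and show that the theorem is false without either. Short proofs of their other two theorems, on behavioral cloning and on imitating environments, are included.
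\end{abstract}

\section{Introduction}

An imitation learner is trained on demonstrations but judged by a reward that it never sees. Its basic guarantee is therefore an inequality between the training loss and the value lost relative to the expert. Xu, Li and Yu \cite{xly} proved three such theorems for discounted problems. Their Theorem~1 treats behavioral cloning (BC) \cite{bc}, their Theorem~2 treats generative adversarial imitation learning (GAIL) \cite{gail} from finitely many samples, and their Theorem~3 treats adversarially learned transition models. We keep this numbering. We regard Theorem~2 as the main theorem, since it supports the central claim that GAIL generalizes with an error linear in the horizon.

The original proof of Theorem~2 first transfers the discriminator distance from the samples to the population, and then specializes to the reward. The transfer has to control all discriminators at once. It takes a comparison of suprema, two symmetrizations and four bounded-difference estimates.

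In this paper, we take the two steps in the opposite order. The inequality that passes from discriminators to the reward holds for every pair of distributions, so we apply it to the empirical ones. After that, only the mean of the reward has to be transferred to the population. The reward is fixed before any data are drawn, so one scalar Hoeffding bound for each sample finishes the proof. No empirical process is analyzed, and the bound obtained is stronger than the original. The complete proof is in Appendix~\ref{app:main}.

We also derive Theorems~1 and~3 in a few lines each, by comparing means of the reward with Pinsker's inequality. Those two arguments assemble known ideas, credited in Section~\ref{sec:related}. No result of \cite{xly} is used in any proof.

\section{Background}

\subsection{Markov Decision Process}

We work with finite state and action spaces, a transition model $M^*$, an initial distribution $d_0$, a discount factor $\gamma\in[0,1)$ and a reward $r$ with $|r|\le R_{\max}$. Put
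\[
w=\max r-\min r\le 2R_{\max},\qquad \ip{\mu}{f}=\sum\nolimits_z\mu(z)f(z).
\]
A stationary policy $\pi$ has the state-action distribution $\rho_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr_\pi(s_t=s,a_t=a)$, with state marginal $d_\pi$. Directly from this definition, its value $V_\pi=\E_\pi\sum_{t\ge0}\gamma^tr(s_t,a_t)$ satisfies
\begin{equation}\label{eq:value}
(1-\gamma)V_\pi=\ip{\rho_\pi}{r}.
\end{equation}
A superscript, as in $V_\pi^M$, names the transition model when there is more than one.

\subsection{Imitation Learning}

Let $\piE$ be the expert and $\piI$ the imitator, chosen from a class $\Pi$. We abbreviate their state-action distributions to $\rE$ and $\rI$.

\textbf{Behavioral cloning.} The loss of BC is $\E_{s\sim d_{\piE}}\KL(\piE(\cdot|s),\piI(\cdot|s))$, where $\KL(P,Q)=\E_P\log(P/Q)$.

\textbf{Generative adversarial imitation learning.} With unrestricted discriminators, GAIL matches $\rI$ to $\rE$ in the divergence
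\[
\JS(\mu,\nu)=\tfrac12\KL\bigl(\mu,\tfrac{\mu+\nu}2\bigr)+\tfrac12\KL\bigl(\nu,\tfrac{\mu+\nu}2\bigr).
\]
With a fixed nonempty class $\D$ of discriminators, its loss is modeled by the neural network distance \cite{arora}
\[
d_\D(\mu,\nu)=\sup_{D\in\D}\ip{\mu-\nu}{D},
\]
evaluated at empirical distributions $\hE$ and $\hI$ of $m$ state-action pairs each.

\subsection{Two Classical Inequalities}

Let $f$ be a function on a countable set with values in an interval of length $w$, and let $P,Q$ be distributions on that set. Let $\hat Q$ be the empirical distribution of $m$ independent draws from $Q$. Hoeffding's inequality \cite{hoeffding} states that, for $\eta\in(0,1)$,
\begin{equation}\label{eq:hoeffding}
\ip{\hat Q-Q}{f}\le w\sqrt{\frac{\log(1/\eta)}{2m}}\quad\text{with probability at least }1-\eta.
\end{equation}
Pinsker's inequality states that
\begin{equation}\label{eq:pinsker}
|\ip{P-Q}{f}|\le w\sqrt{\KL(P,Q)/2}.
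\end{equation}
These are our only tools, and the main theorem uses only the first. Appendix~\ref{app:classical} recalls their textbook proofs.

\section{Related Work}\label{sec:related}

The simplest earlier proof of Theorem~2 that we know is the one in \cite{xly}. It follows the analysis of generative adversarial networks by Zhang et al.\ \cite{zhang}, which combines a Rademacher bound with an inequality for functions in the span of the discriminators. That inequality is our Eq.~\eqref{eq:span}. We keep it, with its one-line proof, and dispense with the Rademacher bound. Swamy et al.\ \cite{swamy} give a population-level bound of the same type for reward moment matching.

Comparing values through empirical expectations goes back to apprenticeship learning \cite{abbeel,syed}, where Hoeffding's inequality is combined with a union bound over all features. Later finite-sample analyses also control an entire reward class \cite{chen,optail,fast}. They prove different statements, and we do not claim to remove their complexity terms. That a function fixed in advance needs only pointwise concentration is a familiar principle of learning theory. Our contribution is the observation that this principle proves all of Theorem~2, which we have not seen recorded.

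For BC, a quadratic bound in the horizon \cite{ross} follows from the performance difference lemma \cite{kakade}, or from contraction of the Bellman flow as in Fan and Ramadge \cite{fan}. Moulin and Neu \cite[Lemma~A.1]{moulin} bound the KL divergence of occupancy measures by $1/(1-\gamma)$ times the expected policy divergence. Together with Pinsker's inequality, this already gives the exponent $3/2$ in our Theorem~1. Our proof uses the standard view of discounting as geometric stopping \cite{puterman} and the chain rule for stopped paths (see, e.g., \cite{domingues}). It is a discounted form of the trajectory-level comparisons in \cite{tiapkin,foster}. For Theorem~3, the three-term decomposition and the midpoint treatment of $\JS$ are those of \cite{xly}; see also \cite{fan}.

\section{Bounds on Imitating Policies}

\subsection{Imitating Policies with Behavioral Cloning}

Up to the factor $1-\gamma$, a value is the mean reward at the end of a geometrically stopped path. One application of Pinsker's inequality to that path gives the following bound.

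\begin{theorem}\label{thm:bc}
If $\E_{s\sim d_{\piE}}\KL(\piE(\cdot|s),\piI(\cdot|s))\le\epsilon<\infty$, then
\[
|V_{\piE}-V_{\piI}|\le\frac{w\sqrt{\epsilon/2}}{(1-\gamma)^{3/2}}\le\frac{2\sqrt2R_{\max}}{(1-\gamma)^2}\sqrt\epsilon .
\]
\end{theorem}

Appendix~\ref{app:bc} contains the proof. The last expression is the bound of \cite[Theorem~1]{xly}. Its quadratic factor is described there as tight, but the supporting example compares the gap with $\epsilon$. For the coefficient of $\sqrt\epsilon$, the sharp exponent is $3/2$ (Appendix~\ref{app:tight}).

\subsection{Imitating Policies with GAIL}

We first recall the quantities in the original statement. Suppose that $r$ lies in $\mathrm{span}(\D)$, the linear span of $\D$ and the constants, and that $|D|\le\Delta$ for all $D\in\D$. Define
\begin{align*}
\|r\|_\D&=\inf\Bigl\{\sum_{i=1}^n|c_i|:\ r=c_0+\sum_{i=1}^nc_iD_i,\ n\in\mathbb N,\ c_0,c_i\in\mathbb R,\ D_i\in\D\Bigr\},\\
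\Appr&=\inf_{\pi\in\Pi}d_\D(\hE,\hat\rho_\pi),\\
\Estm&=2\hat{\mathcal R}^{(m)}_{\rE}(\D)+2\hat{\mathcal R}^{(m)}_{\rI}(\D)+12\Delta\sqrt{\log(2/\delta)/m}.
\end{align*}
Here $\hat\rho_\pi$ is the empirical distribution of $m$ pairs from $\rho_\pi$. The empirical Rademacher complexity of a sample $z_1,\dots,z_m$ is $\hat{\mathcal R}^{(m)}(\D)=\E_\sigma\sup_{D\in\D}\frac1m\sum_i\sigma_iD(z_i)$, with independent uniform signs $\sigma_i$. It is nonnegative, because each term under the supremum has mean zero. We need nothing else about it.

We read the statement under two conventions, both of which the original proof uses.
\begin{itemize}
\item[(C1)] \emph{The distance is symmetric:} $d_\D(\mu,\nu)=d_\D(\nu,\mu)$. This holds, for instance, when $\D$ is closed under negation, as assumed in \cite{zhang,swamy}. In \cite[Appendix~B.4]{xly} it enters when $|\ip{\rI-\rE}{D}|$ is bounded by $d_\D$.
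\item[(C2)] \emph{Each sample is i.i.d.:} the expert's pairs are i.i.d.\ from $\rE$, and, given $\piI$, the imitator's pairs are i.i.d.\ from $\rI$. In \cite[Appendix~B.3]{xly} it enters when concentration is applied to each sample. The policy $\piI$ may depend arbitrarily on the expert's sample, and the two samples need not be independent of each other.
\end{itemize}
Appendix~\ref{app:conventions} shows that the original inequality can fail with probability one if either convention is dropped.

\begin{theorem}[GAIL Generalization]\label{thm:gail}
Suppose that $|D|\le\Delta$ for all $D\in\D$, that $r\in\mathrm{span}(\D)$, and that $d_\D(\hE,\hI)\le\Appr+\hat\epsilon$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{align}
V_{\piE}-V_{\piI}
&\le\frac1{1-\gamma}\Bigl(\|r\|_\D\bigl(\Appr+\hat\epsilon\bigr)+w\sqrt{2\log(2/\delta)/m}\Bigr)\label{eq:new}\\
&\le\frac{\|r\|_\D}{1-\gamma}\bigl(\Appr+\Estm+\hat\epsilon\bigr).\label{eq:old}
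\end{align}
\end{theorem}

Appendix~\ref{app:main} contains the proof. Eq.~\eqref{eq:old} is exactly the conclusion of \cite[Theorem~2]{xly}. The sampling term in Eq.~\eqref{eq:new} does not involve $\D$, and the proof shows that $\Estm$ can be replaced by $2\sqrt2\,\Delta\sqrt{\log(2/\delta)/m}$.

The size of $\D$ still matters. Since $\Appr$ is an empirical distance, a richer class can make it large even when $\piE\in\Pi$. Eq.~\eqref{eq:new} shows that this cost need not be paid a second time in the estimation term. Like the original theorem, it concerns the fixed true reward. The intermediate bound on $d_\D(\rE,\rI)$ in \cite[Lemma~2]{xly}, which covers all discriminators simultaneously, is neither needed nor reproved here.

\section{Bounds on Imitating Environments}

Let $\pi_D$ be a data-collecting policy and $M_\theta$ a learned transition model, with $r$, $d_0$ and $\gamma$ unchanged. Adversarial model learning matches the distributions of transitions
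\[
\mu^M(s,a,s')=\rho^M_{\pi_D}(s,a)\,M(s'|s,a),\qquad M\in\{M_\theta,M^*\}.
\]

\begin{theorem}\label{thm:env}
If $\JS(\mu^{M_\theta},\mu^{M^*})\le\epsilon_m$ and $\max_s\KL(\pi(\cdot|s),\pi_D(\cdot|s))\le\epsilon_\pi<\infty$, then
\[
|V^{M_\theta}_\pi-V^{M^*}_\pi|
\le\frac{w\sqrt{2\epsilon_m}}{1-\gamma}+\frac{w\sqrt{2\epsilon_\pi}}{(1-\gamma)^{3/2}}
\le\frac{2\sqrt2R_{\max}}{1-\gamma}\sqrt{\epsilon_m}+\frac{2\sqrt2R_{\max}}{(1-\gamma)^2}\sqrt{\epsilon_\pi}.
\]
\end{theorem}

Appendix~\ref{app:env} contains the proof. The last expression is the bound of \cite[Theorem~3]{xly}. The model term keeps its linear dependence on the horizon, and the policy term inherits the exponent of Theorem~\ref{thm:bc}.

\section{Conclusion}

The GAIL generalization theorem of Xu, Li and Yu has a hypothesis about all discriminators on the samples, and a conclusion about one reward in the population. Specializing to the reward while still on the samples reduces it to the concentration of two averages. The theorem does not say when the empirical loss can be made small, and that question still depends on the policy and discriminator classes.

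\appendix

\section{Analysis of Imitating Policies with BC}

\subsection{Proof of Theorem~\ref{thm:bc}}\label{app:bc}

\begin{proof}
Stop the process at an independent time $T$ with $\Pr(T\ge t)=\gamma^t$ for $t=0,1,\dots$. Let $P$ and $Q$ be the laws of $(s_0,a_0,\dots,s_T,a_T)$ under $\piE$ and $\piI$. The last pair then has law $\rE$ under $P$ and $\rI$ under $Q$.

Put $\ell(s,a)=\log(\piE(a|s)/\piI(a|s))$. As $\epsilon$ is finite, $\ell$ is bounded on the support of $\rE$, which contains every pair visited under $P$. The initial, transition and stopping probabilities cancel in $P/Q$, so
\[
\KL(P,Q)=\E_P\sum_{t=0}^T\ell(s_t,a_t)=\sum_{t\ge0}\gamma^t\,\E_{\piE}\ell(s_t,a_t)=\frac{\ip{\rE}{\ell}}{1-\gamma}\le\frac{\epsilon}{1-\gamma}.
\]
Eq.~\eqref{eq:value} and Eq.~\eqref{eq:pinsker} with $f=r(s_T,a_T)$ give the first bound. The second follows from $w\le2R_{\max}$ and $1-\gamma\le1$.
\end{proof}

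\subsection{Tightness of Theorem~\ref{thm:bc}}\label{app:tight}

We use the three-state MDP of \cite{xly}. The initial state has reward $0$, and its two actions lead to absorbing states with rewards $+1$ and $-1$, so $w=2$. Let $\piE$ and $\piI$ choose the first action with probabilities $\frac12+u$ and $\frac12$, and let them agree elsewhere. Then
\[
V_{\piE}-V_{\piI}=\frac{2u\gamma}{1-\gamma},\qquad \epsilon=(1-\gamma)\bigl(2u^2+O(u^4)\bigr).
\]
As $u\downarrow0$, the ratio of the gap to $w\sqrt{\epsilon/2}\,(1-\gamma)^{-3/2}$ tends to $\gamma$. Letting $\gamma\uparrow1$ shows that neither the exponent nor the constant can be lowered.

\section{Analysis of Imitating Policies with GAIL}

\subsection{Proof of Theorem~\ref{thm:gail}}\label{app:main}

\begin{proof}
If $r=c_0+\sum_ic_iD_i$, then by (C1) any two distributions satisfy $\ip{\mu-\nu}{r}=\sum_ic_i\ip{\mu-\nu}{D_i}\le\sum_i|c_i|\,d_\D(\mu,\nu)$. Taking the infimum over representations gives
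\begin{equation}\label{eq:span}
\ip{\mu-\nu}{r}\le\|r\|_\D\,d_\D(\mu,\nu).
\end{equation}
By Eq.~\eqref{eq:value},
\[
(1-\gamma)(V_{\piE}-V_{\piI})=\ip{\hE-\hI}{r}+\ip{\rE-\hE}{r}+\ip{\hI-\rI}{r}.
\]
The first term is at most $\|r\|_\D(\Appr+\hat\epsilon)$ by Eq.~\eqref{eq:span}. Each of the other two exceeds $w\sqrt{\log(2/\delta)/(2m)}$ with probability at most $\delta/2$. Indeed, by (C2) we may apply Eq.~\eqref{eq:hoeffding} to $-r$ on the expert's sample and, conditionally on $\piI$, to $r$ on the imitator's sample. A union bound gives Eq.~\eqref{eq:new}.

Finally, Eq.~\eqref{eq:span} for point masses at a maximizer and a minimizer of $r$ gives $w\le2\Delta\|r\|_\D$. Since $2\Delta\sqrt{2\log(2/\delta)/m}\le\Estm$, Eq.~\eqref{eq:old} follows.
\end{proof}

\subsection{Necessity of the Two Conventions}\label{app:conventions}

Both examples have one state and two actions, with $r(a_1)=1$ and $r(a_2)=0$, and the expert always plays $a_1$. The class $\D$ is $\{0,-r\}$ or $\{0,r,-r\}$. It contains the zero function, as \cite{xly} requires, and $\Delta=\|r\|_\D=1$. On any sample, the empirical Rademacher complexity is at most $\E_\sigma|\frac1m\sum_i\sigma_ir(z_i)|\le1/\sqrt m$. Given $\delta$, we may therefore fix $m$ so large that $\Estm<\frac12$ for all samples.

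\begin{example}[Without (C1)]
Let $\D=\{0,-r\}$ and $\Pi=\{\piI\}$, where $\piI$ always plays $a_2$. Then (C2) holds and $d_\D(\hE,\hI)=\max\{0,-1\}=0$. Thus $\Appr=0$ and we may take $\hat\epsilon=0$. The value gap is $1/(1-\gamma)$, so the bound in Eq.~\eqref{eq:old} always fails.
\end{example}

\begin{example}[Without (C2)]
Let $\D=\{0,r,-r\}$, so that (C1) holds. Let $\Pi=\{\pi_1,\pi_2,\dots\}$, where the $\pi_k$ play $a_1$ with distinct probabilities in $[\frac14,\frac12]$. Draw an independent sample of size $m$ for each $\pi_k$. Almost surely, some sample consists only of $a_1$. Let $\piI$ be the first policy with such a sample, and reuse that sample as $\hI$. Again $d_\D(\hE,\hI)=\Appr=0$, and we may take $\hat\epsilon=0$. The value gap is at least $1/(2(1-\gamma))$, so the bound in Eq.~\eqref{eq:old} fails almost surely.
\end{example}

For a class that violates (C1), Theorem~\ref{thm:gail} remains true if the definitions of $\mathrm{span}(\D)$ and $\|r\|_\D$ are restricted to $c_1,\dots,c_n\ge0$. Eq.~\eqref{eq:span} then holds without symmetry, and the rest of the proof is unchanged.

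\section{Analysis of Imitating Environments}\label{app:env}

\begin{proof}[Proof of Theorem~\ref{thm:env}]
For each $M\in\{M_\theta,M^*\}$, apply Theorem~\ref{thm:bc} in $M$, with $\pi$ as the expert and $\pi_D$ as the imitator:
\[
|V^M_\pi-V^M_{\pi_D}|\le w\sqrt{\epsilon_\pi/2}\,(1-\gamma)^{-3/2}.
\]
Let $K_1$ and $K_2$ be the KL divergences of $\mu^{M_\theta}$ and $\mu^{M^*}$ from their average, so that $K_1+K_2\le2\epsilon_m$. Regarding $r$ as a function of $(s,a,s')$, we have $(1-\gamma)V^M_{\pi_D}=\ip{\mu^M}{r}$. Comparing each distribution with the average by Eq.~\eqref{eq:pinsker} gives
\[
(1-\gamma)\,|V^{M_\theta}_{\pi_D}-V^{M^*}_{\pi_D}|\le w\bigl(\sqrt{K_1/2}+\sqrt{K_2/2}\bigr)\le w\sqrt{K_1+K_2}\le w\sqrt{2\epsilon_m}.
\]
The triangle inequality along $V^{M_\theta}_\pi,V^{M_\theta}_{\pi_D},V^{M^*}_{\pi_D},V^{M^*}_\pi$ gives the first bound. The second follows from $w\le2R_{\max}$ and $1-\gamma\le1$.
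\end{proof}

\section{Proofs of the Classical Inequalities}\label{app:classical}

The following argument is standard \cite{blm}. Both inequalities are trivial for $w=0$, so let $w>0$ and shift $f$ so that $\E_Qf=0$. The function $\psi(\lambda)=\log\E_Qe^{\lambda f}$ has $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $f$ under the law proportional to $e^{\lambda f}Q$, which is at most $w^2/4$. Hence $\psi(\lambda)\le\lambda^2w^2/8$ for all real $\lambda$.

For $t>0$, Markov's inequality with $\lambda=4t/w^2$ gives
\[
\Pr\bigl(\ip{\hat Q}{f}>t\bigr)\le e^{m(\psi(\lambda)-\lambda t)}\le e^{-2mt^2/w^2},
\]
which is Eq.~\eqref{eq:hoeffding}. When $\KL(P,Q)$ is finite, Jensen's inequality gives
\[
\lambda\E_Pf-\KL(P,Q)=\E_P\log\bigl(e^{\lambda f}Q/P\bigr)\le\psi(\lambda)\le\lambda^2w^2/8 .
\]
Taking $\lambda=4\E_Pf/w^2$ yields Eq.~\eqref{eq:pinsker}.

\end{document}
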